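# Online Locally Private Conformal Prediction over Arbitrary Groups: Exact Conditions and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. [2025] showed that one randomized yes/no answer per user gives long-run marginal coverage under local differential privacy. We strengthen this to coverage that holds uniformly over a class of groups, or weight functions, of the private covariates. The privacy level and the single bit per user are unchanged. We also identify every class for which such coverage is compatible with vanishing pinball regret. If the covariates do not react to the protocol, the condition is uniform approximability by balls of a reproducing kernel Hilbert space with bounded kernel. If they may react, it is total boundedness in the supremum norm. Our coverage bounds are non-asymptotic. For $\epsilon\le1$ and large $T$, the minimax error is $\Gamma/(\epsilon\sqrt T)$ up to universal constants whenever a Gaussian width $\Gamma$ of the class is finite. For the unit ball of any kernel bounded by one, the error is $O((\epsilon^2T)^{-1/4})$ in every dimension, which is optimal in the worst case.

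## 1 Introduction

Prediction sets issued to a stream of users are usually judged by how often they contain the outcome. Online conformal prediction controls this frequency without distributional assumptions, by moving a score threshold in response to past errors [Gibbs and Candès, 2021, Podkopaev et al., 2024, Liu et al., 2026]. An average over all users can, however, conceal poor coverage of a subpopulation. This has led to guarantees for finitely many groups [Bastani et al., 2022, Ramalingam et al., 2025, Bharti et al., 2026] and for kernel classes, both offline [Gibbs et al., 2023] and online [Dwork et al., 2024, Perdomo and Recht, 2025]. These methods read the users' data.

Under local differential privacy (LDP), the server cannot do so. Zhang et al. [2025] ask each user whether the outcome was covered, protect the answer by randomized response, and update a common threshold by coin betting. Their main result, Theorem 3.5, states that the marginal coverage frequency tends to $1-\alpha$ when the scores are bounded and $\alpha<1/2$. They leave non-asymptotic bounds open. Work on noisy feedback gives finite-sample bounds for marginal coverage [Xi et al., 2025, Wang et al., 2026]. Group coverage poses a further difficulty: when membership is itself private, the server does not know which group's threshold to adjust.

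Privacy theory suggests which quantities should matter. Factorization norms govern offline private estimation [Edmonds et al., 2020, Nikolov and Tang, 2024], and margins govern non-interactive local learning [Daniely and Feldman, 2019]. For centrally private online classification, Li et al. [2024] separate oblivious from adaptive adversaries. These results do not determine when an interactive local protocol can control realized coverage on an arbitrary stream.

This paper answers that question. Our contributions are as follows.

- We give **necessary and sufficient conditions** for uniform long-run coverage with vanishing regret under LDP. Whenever any sequentially interactive protocol succeeds, one binary inquiry per user succeeds (Theorem 3.5).
- We obtain the **optimal rate for every class** that admits a $T^{-1/2}$ rate, and we characterize those classes. For $\epsilon\le1$ the bounds match asymptotically up to a universal constant, without logarithmic factors (Theorems 3.4(a) and 3.6(a)).
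- We prove an **optimal dimension-free rate** $(\epsilon^2T)^{-1/4}$ for kernel balls (Theorems 3.4(b) and 3.6(b)).
- All our protocols retain **marginal coverage error and average regret** $O(1/(\epsilon\sqrt T))$ for $\epsilon\le1$, whatever the class. Coverage holds for every $\alpha\in(0,1)$ and for unbounded scores.

## 2 Preliminaries

### 2.1 Differential privacy

User $t$ holds a covariate $X_t$ in a standard Borel space $\mathcal X$ with at least two points, and a score $S_t=S_t(X_t,Y_t)\in(0,1]$. Section 4 treats other score ranges.

**Definition 2.1 (LDP).** A channel $k$ is $\epsilon$-LDP if $k(E\mid a)\le e^\epsilon k(E\mid a')$ for all inputs $a,a'$ and all events $E$.

**Definition 2.2 (Protocol).** Round $t$ of an $\epsilon$-LDP protocol has three steps.

1. The server publishes a rule $Q_t:\mathcal X\to[0,1]$.
2. User $t$ arrives and locally forms $q_t=Q_t(X_t)$ and $\hat C_t=\{y:S_t(X_t,y)\le q_t\}$.
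3. The server publishes an $\epsilon$-LDP channel $k_t$, and the user sends $B_t\sim k_t(\cdot\mid X_t,S_t)$.

The *transcript* consists of the messages and the server's coins so far, all taking values in standard Borel spaces. Rules and channels are jointly measurable in the transcript and their arguments. A *binary-inquiry protocol* is one in which every message is a randomized response to a yes/no question.

Throughout, $0<\epsilon<\infty$, and $r=(e^\epsilon-1)/(e^\epsilon+1)$ is the corresponding probability of a truthful response.

**Lemma 2.3.** *Let $P^\circ$ be the law of the $T$-round transcript when all users hold one fixed datum $a^\circ$. However the data are chosen, the law of the transcript is at most $e^{\epsilon T}P^\circ$.*

*Proof.* Given the preceding transcript, the law of $B_t$ is a mixture of the laws $k_t(\cdot\mid a)$, so it is at most $e^\epsilon k_t(\cdot\mid a^\circ)$. The server's fresh coins do not depend on the data. Induct over the rounds. $\square$

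### 2.2 Problem formulation

Fix $\alpha\in(0,1)$ and put $z_t=\mathbb I\{Y_t\in\hat C_t\}-(1-\alpha)$. Let $\mathcal G$ be a class of measurable functions $\mathcal X\to[-1,1]$, not all zero. With the pinball loss $\ell(q,s)=(\mathbb I\{s\le q\}-(1-\alpha))(q-s)$, define

$$
\mathrm{Err}_T(\mathcal G)=\sup_{g\in\mathcal G}\Big|\frac1T\sum_{t=1}^Tg(X_t)z_t\Big|,
\qquad
\mathrm{Reg}_T=\max_{q\in[0,1]}\frac1T\sum_{t=1}^T\big[\ell(q_t,S_t)-\ell(q,S_t)\big].
$$

The theorem of Zhang et al. concerns $\mathcal G=\{1\}$. If $\mathcal G$ contains the indicator of a group with $T_g$ users so far, that group's coverage frequency is within $(T/T_g)\mathrm{Err}_T(\mathcal G)$ of $1-\alpha$.

A protocol is **valid** on a stream if $\mathrm{Err}_T(\mathcal G)+\mathrm{Reg}_T^+\to0$ almost surely. The regret term excludes protocols that ignore the data and randomize between empty and full sets. We consider three increasingly general kinds of stream.

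- In a *deterministic* stream, all pairs $(X_t,S_t)$ are fixed in advance.
- In an *exogenous* stream, the covariates are fixed in advance, but $S_t$ may depend on everything up to and including $Q_t$.
- In a *reactive* stream, both $X_t$ and $S_t$ may depend on everything up to and including $Q_t$.

Adaptive choices may be randomized. Random covariates independent of the protocol's coins are handled by conditioning.

Write $Z$ for a standard Gaussian vector and $\|\cdot\|$ for the Euclidean norm. A *feature map* is a measurable $\Phi:\mathcal X\to\ell_2$ with $\|\Phi(x)\|\le1$.

**Definition 2.4.** The class $\mathcal G$ is *kernel-approximable* if, for some feature map $\Phi$,

$$
A_\Phi(M):=\sup_{g\in\mathcal G}\ \inf_{\|u\|\le M}\ \sup_x|g(x)-\langle u,\Phi(x)\rangle|\longrightarrow0\quad\text{as }M\to\infty.
$$

**Definition 2.5.** A *representation* of $\mathcal G$ on a finite set $F\subseteq\mathcal X$ consists of vectors $u_g,\phi(x)$ in some $\mathbb R^m$, with $\|\phi(x)\|\le1$ and $g(x)=\langle u_g,\phi(x)\rangle$ for $x\in F$. Set

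$$
\Gamma_F=\inf_{\text{representations}}\mathbb E\sup_{g\in\mathcal G}|\langle u_g,Z\rangle|,
\qquad
\Gamma(\mathcal G)=\sup_{F\text{ finite}}\Gamma_F.
$$

We state bounds in the norm $\|\xi\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{\xi^2/a^2}\le2\}$. If $\|\xi\|_{\psi_2}\le a$, then $\mathbb E|\xi|\le a$, and $|\xi|\le a\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$. The letters $c,C$ denote positive universal constants.

## 3 Algorithm and main results

The server needs information about a vector determined by the user's covariate and coverage. We obtain it from a Gaussian form of the halfspace mechanism of Duchi et al. [2018], reduced to one bit by public coins as in Bassily and Smith [2015]. Let

$$
h(y,v)=\|v\|\operatorname{sign}\langle y,v\rangle .
$$

> **Algorithm 1: Binary inquiry about a vector**
>
> **Input:** the user's private vector $v$, with $\|v\|\le1$.
>
> 1. The server draws $Z$ and $U\sim\mathrm{Unif}[-1,1]$, and asks whether $h(Z,v)\ge U$.
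> 2. The user answers truthfully with probability $r$, and otherwise by a fair coin.
> 3. The server codes yes as $B=1$ and no as $B=-1$, and returns $BZ$.

Thresholds are chosen by defensive forecasting [Vovk et al., 2005], which selects a prediction that prevents a potential from growing. Here the potential is a function of the private answers, and we control its conditional mean. We smooth it over the remaining rounds, in the spirit of Rakhlin et al. [2012].

The protocol runs in blocks. A block has a length $N$, a measurable map $\phi$ into the unit ball of $\mathbb R^m$, and a seminorm $p$ on $\mathbb R^m$ with $\mathbb Ep(Z)\le1$. Define

$$
\bar\phi(x,q)=\frac{(\phi(x),1,q)}{\sqrt3},\qquad
\|(y,a,a')\|_*=\sqrt{p(y)^2+a^2+a'^2},
$$

$$
f(w)=\exp\Big(\frac{\|w\|_*^2}{32N}\Big),\qquad
f_t(w)=\mathbb Ef\big(w+\sqrt{N-t}\,Z\big).
$$

> **Algorithm 2: Private online conformal prediction, one block**
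>
> **Input:** $N,\phi,p$. **Initialize:** $W_0=0\in\mathbb R^{m+2}$.
>
> For $t=1,\dots,N$:
>
> 1. Set $D_t(x,q)=\mathbb E_Z[f_t(W_{t-1}+Z)\,h(Z,\bar\phi(x,q))]$.
> 2. Publish $Q_t(x)=\min\{q\in[0,1]:D_t(x,q)\ge0\}$, with $Q_t(x)=1$ if this set is empty.
> 3. The user forms $\hat C_t$ and, after observing $Y_t$, the vector $v_t=z_t\bar\phi(X_t,q_t)$.
> 4. Run Algorithm 1 on $v_t$ and set $W_t=W_{t-1}+B_tZ_t$.

The full protocol uses consecutive blocks of lengths $1,2,4,\dots$, so it needs no horizon.

When $\|w\|_*^2=\sum_ic_iw_i^2$ with all $c_i>0$, the rule is explicit. Weighting the law of $Z$ by $f_t(W_{t-1}+Z)$ gives another Gaussian law. Computing its mean shows that $D_t(x,q)$ has the sign of

$$
\sum_i\frac{W_{t-1,i}\,\bar\phi_i(x,q)}{16N/c_i-(N-t+1)}.
$$

This is affine in $q$, so a round costs $O(m)$ operations once $\phi(X_t)$ is known.

**Proposition 3.1.** *For every reactive stream and $\lambda>0$, with probability at least $1-4e^{-\lambda^2}$,*

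$$
\max_{t\le N}\Big\|\sum_{s\le t}z_s\big(\phi(X_s),1,q_s\big)\Big\|_*\le\frac{37\lambda\sqrt N}{r}.
$$

The proof, in Appendix A.1, uses one potential to control both $W_t$ and the privacy noise in $W_t$. The last two coordinates give marginal coverage and regret.

**Corollary 3.2.** *For any choice of $\phi$ and $p$ in each block, every reactive stream and every $T$,*

$$
\big\|\mathrm{Err}_T(\{1\})+\mathrm{Reg}_T^+\big\|_{\psi_2}\le\frac{C}{r\sqrt T}.
$$

*Proof.* Since $z_t$ is a subgradient of $\ell(\cdot,S_t)$ at $q_t$, we have $T\,\mathrm{Reg}_T\le|\sum_tq_tz_t|+|\sum_tz_t|$. Apply Proposition 3.1 conditionally at the start of each block. The block of length $2^j$ contributes at most $C2^{j/2}/r$ in $\psi_2$ norm. Sum over $2^j\le T$. $\square$

**Theorem 3.3 (Privacy).** *The full protocol is $\epsilon$-LDP for each user's pair $(X_t,S_t)$.*

*Proof.* Each user sends one bit. Given the question, either answer has probability in $[(1-r)/2,(1+r)/2]$ for every datum, and $(1+r)/(1-r)=e^\epsilon$. $\square$

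We next choose $\phi$ and $p$ to suit the class.

**Theorem 3.4 (Finite-sample coverage).**

*(a) If $\Gamma(\mathcal G)<\infty$, there is a binary-inquiry protocol such that, for every reactive stream and every $T$,*

$$
\|\mathrm{Err}_T(\mathcal G)\|_{\psi_2}\le\frac{C\,\Gamma(\mathcal G)}{r\sqrt T}.
$$

*(b) For every feature map $\Phi$, there is a binary-inquiry protocol such that, for every exogenous stream and every $T$, the variable $\xi_T=\|T^{-1}\sum_{t\le T}z_t\Phi(X_t)\|$ satisfies*

$$
\|\xi_T\|_{\psi_2}\le C(r^2T)^{-1/4}.
$$

*Moreover, $\mathrm{Err}_T(\mathcal G)\le A_\Phi(M)+M\xi_T$ for all $\mathcal G$ and $M$ simultaneously.*

*Both protocols satisfy Corollary 3.2.*

Part (a) uses a nearly optimal representation. Part (b) draws a random projection of dimension about $r\sqrt N$ in each block, a device also used in private linear prediction [Arora et al., 2022]. The proofs are in Appendix A.2. Our main result determines exactly how far long-run coverage extends.

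**Theorem 3.5 (Long-run coverage).** *Fix any $\alpha\in(0,1)$ and $\epsilon\in(0,\infty)$.*

*(a) If $\mathcal G$ is kernel-approximable, some binary-inquiry protocol is valid on all exogenous streams. Otherwise, every $\epsilon$-LDP protocol fails to be valid on some deterministic stream.*

*(b) If $\mathcal G$ is totally bounded in the supremum norm, some binary-inquiry protocol is valid on all reactive streams. Otherwise, every $\epsilon$-LDP protocol fails to be valid on some reactive stream.*

For necessity in (a), we construct the kernel from a successful protocol's own threshold rules. In (b), the stream pairs a hidden covariate with others that the current rule cannot distinguish from it. That argument is related to the packing construction of Li et al. [2024]. Appendix A.4 contains the proof.

Finally, neither rate in Theorem 3.4 can be improved by using longer messages.

**Theorem 3.6 (Lower bounds).** *Consider any $\epsilon$-LDP protocol, possibly depending on $T$. Let suprema range over deterministic streams, and put $b=e^\epsilon-1$ and $\kappa=\min(\alpha,1-\alpha)$.*

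*(a) If $\sup\mathbb E\,\mathrm{Reg}_T\le o(1)$, then for every class $\mathcal G$,*

$$
\liminf_{T\to\infty}\sqrt T\,\sup\mathbb E\,\mathrm{Err}_T(\mathcal G)\ge\frac{\Gamma(\mathcal G)}{2b}.
$$

*(b) Let $\mathcal X=\mathbb N$ and $\mathcal G=\{g:\sum_xg(x)^2\le1\}$. If $\sup\mathbb E\,\mathrm{Reg}_T\le\kappa/128$, then*

$$
\sup\mathbb E\,\mathrm{Err}_T(\mathcal G)\ge\frac{\kappa}{256}\lceil b\sqrt T\rceil^{-1/2}-T^{-1/2}.
$$

The proof, in Appendix A.5, adapts Le Cam's local Gaussian approximation and Assouad's method.

For $\epsilon\le1$ we have $b\le4r$. Part (a) then matches Theorem 3.4(a), and part (b) matches Theorem 3.4(b) up to a factor depending on $\alpha$ once $r^2T$ is large. For every $\epsilon$, a $T^{-1/2}$ rate with vanishing regret is attainable if and only if $\Gamma(\mathcal G)<\infty$. The exponent $1/4$ also occurs in offline local estimation [Duchi et al., 2018, Bassily, 2019], where the upper bounds depend on the domain size.

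## 4 Extension to unbounded scores and classification

A strictly increasing transformation preserves the sublevel sets of a score. Applying $s\mapsto(1+e^{-s})^{-1}$ therefore extends all our coverage guarantees to arbitrary real scores, with no growth condition. Regret then refers to the transformed scale. For scores in $[0,D]$, the map $s\mapsto(s+D)/(2D)$ also gives regret on the original scale, multiplied by $2D$.

The proofs use no structure on the label space. For classification with predicted probabilities $\hat p_y(x)$, one may take $S_t(x,y)=1-\hat p_y(x)/2$. In all cases the model is evaluated on the user's device, and any privacy cost of training it is additional.

## 5 Examples

**Example 5.1 (Finitely many groups).** Suppose there are $k\ge4$ groups and each covariate lies in at most $s$ of them. Taking $\phi=(g_1,\dots,g_k)/\sqrt s$ gives $\Gamma\le C\sqrt{s\log k}$. For nonempty disjoint groups, Sudakov's inequality shows that $\Gamma\asymp\sqrt{\log k}$.

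If all $2^k$ membership patterns occur, then $\Gamma\asymp\sqrt{k\log k}$. To see this, let $X$ be uniform over one covariate per pattern. For any representation, put $v_j=\mathbb E[(2g_j(X)-1)\phi(X)]$. Then $\langle u_i,v_j\rangle=\mathbb I\{i=j\}/2$, and Bessel's inequality gives $\sum_j\|v_j\|^2\le1$. At least $k/2$ indices have $\|v_j\|^2\le2/k$. Their vectors $u_j$ are pairwise at least $\sqrt{k/8}$ apart, so Sudakov's inequality applies.

For $\epsilon\le1$ and large $T$, the optimal errors in these two cases thus have orders $\sqrt{\log k/(\epsilon^2T)}$ and $\sqrt{k\log k/(\epsilon^2T)}$.

**Example 5.2 (Infinitely many groups).** A class of indicators is totally bounded exactly when it is finite. It is kernel-approximable exactly when it has a positive margin: for some feature map $\Phi$, some $\gamma>0$ and vectors $\|u_g\|\le1$,

$$
(2g(x)-1)\langle u_g,\Phi(x)\rangle\ge\gamma\quad\text{for all }g,x.
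$$

Indeed, an approximation within $1/4$ gives a margin after subtracting $1/2$, appending a constant feature and rescaling. Conversely, approximate $\mathbb I\{s>0\}$ uniformly by polynomials on $\gamma\le|s|\le1$. Each polynomial in $\langle u_g,\Phi\rangle$ is a linear functional of $\bigoplus_{j\ge0}2^{-j-1}\Phi^{\otimes j}$, with norm bounded independently of $g$.

In particular, a countably infinite partition admits a valid protocol for exogenous streams but not for reactive streams.

**Example 5.3 (Small VC dimension is insufficient).** Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_n^2$ over primes $n$, and let the groups be the non-vertical lines. This class has VC dimension two. For a uniformly random such line $L$ in $\mathbb F_n^2$, put $\nu_L=\mathrm{Unif}(L)-\mathrm{Unif}(\mathbb F_n^2)$. Its points above distinct abscissae are pairwise independent, so $\mathbb E\|\int\Phi\,d\nu_L\|^2\le1/n$ for every feature map. Hence

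$$
1-1/n=\mathbb E\,\nu_L(L)\le2A_\Phi(M)+M/\sqrt n.
$$

Letting $n\to\infty$ gives $A_\Phi(M)\ge1/2$. No LDP protocol is valid on all deterministic streams for this class.

## 6 Conclusion and Limitations

Binary inquiries achieve uniform long-run coverage for every class on which any sequentially interactive LDP protocol can achieve it. They also attain the optimal $T^{-1/2}$ and dimension-free rates.

The lower bound in terms of $\Gamma$ is asymptotic, and its constant matches the upper bound only for bounded $\epsilon$. We do not determine the exact rate of every class with $\Gamma=\infty$. Errors are normalized by $T$, so rare groups need longer streams. For general seminorms, Algorithm 2 requires Gaussian integrals, and we make no efficiency claim. Unlike coin betting, our regret bound on the original score scale uses knowledge of $D$. The results concern pure LDP, and we report no experiments.

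## Appendix A. Proofs

We use Ville's inequality: a nonnegative supermartingale started at $a$ ever reaches $a'$ with probability at most $a/a'$. We also use the following facts [Ledoux and Talagrand, 1991].

- **Gaussian concentration.** If $\xi$ is an $L$-Lipschitz function of $Z$, then $\mathbb P(\xi>\mathbb E\xi+s)\le e^{-s^2/(2L^2)}$.
- **Sudakov's inequality.** If $u_1,\dots,u_n$ are pairwise at least $\eta$ apart, then $\mathbb E\max_i\langle u_i,Z\rangle\ge c\eta\sqrt{\log n}$.
- **Symmetrization and contraction.** For independent copies $Z_1,\dots,Z_m$ of $Z$ and a bounded set $\mathcal K$,

$$
\mathbb E\sup_{v\in\mathcal K}\sum_i\big(\mathbb E|\langle Z_i,v\rangle|-|\langle Z_i,v\rangle|\big)\le2\sqrt m\,\mathbb E\sup_{v\in\mathcal K}\langle Z,v\rangle. \tag{1}
$$

Wherever we integrate $\mathrm{Err}_T(\mathcal G)$, either each covariate takes finitely many values or $\mathcal G$ is separable in the supremum norm. It is therefore measurable.

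### A.1 Proof of Proposition 3.1

**Step 1: the initial potential.** If $|\langle u,\cdot\rangle|\le p$, then $\sqrt{2/\pi}\,\|u\|\le\mathbb Ep(Z)\le1$. Thus $p$ and $\|\cdot\|_*$ are $\sqrt{\pi/2}$-Lipschitz. Also, $\mathbb E\|Z\|_*\le1+\sqrt2<5/2$. By Gaussian concentration, $\|Z\|_*^2$ is stochastically dominated by $25/2+2\pi\mathcal E$, where $\mathcal E$ is standard exponential. It follows that every $f_t$ is finite and that

$$
f_0(0)\le\frac{e^{25/64}}{1-\pi/16}<2.
$$

Each $f_t$ is convex, $f_t\ge f$ by Jensen's inequality, and $\mathbb Ef_t(w+Z)=f_{t-1}(w)$.

**Step 2: the public state.** Let $\mathcal F_{t-1}$ contain everything before the inquiry of round $t$, including $(X_t,S_t)$. We have $\mathbb E[B_t\mid\mathcal F_{t-1},Z_t]=rh(Z_t,v_t)$, and $h$ is odd in its first argument. Hence, given $\mathcal F_{t-1}$, the vector $\zeta_t=B_tZ_t$ has density

$$
y\mapsto1+rh(y,v_t) \tag{2}
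$$

with respect to the standard Gaussian law. Since $h(y,zv)=zh(y,v)$ for real $z$,

$$
\mathbb E[f_t(W_t)\mid\mathcal F_{t-1}]=f_{t-1}(W_{t-1})+rz_tD_t(X_t,q_t).
$$

The vector $\bar\phi$ never vanishes, so $D_t(x,\cdot)$ is continuous by dominated convergence. Thus $Q_t$ is well defined and measurable, and one of three cases holds:

- $D_t(X_t,q_t)=0$;
- $D_t(X_t,q_t)>0$ and $q_t=0$, so $z_t=-(1-\alpha)$;
- $D_t(X_t,q_t)<0$ and $q_t=1$, so $z_t=\alpha$.

In each case $z_tD_t(X_t,q_t)\le0$. Therefore $f_t(W_t)$ is a supermartingale.

**Step 3: the noise.** By (2), the conditional mean of $\zeta_t$ is $r\sqrt{2/\pi}\,v_t$. Put $R_t=W_t-r\sqrt{2/\pi}\sum_{s\le t}v_s$.

Condition on $\mathcal F_{t-1}$. Let $\zeta'$ be an independent copy of $\zeta_t$ and let $\omega$ be an independent fair sign. By (2), both $\omega\zeta_t$ and $\omega\zeta'$ are standard Gaussian. For every nonnegative convex function $\chi$,

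$$
\mathbb E\chi(\zeta_t-\mathbb E\zeta_t)
\le\mathbb E\chi(\zeta_t-\zeta')
=\mathbb E\chi(\omega\zeta_t-\omega\zeta')
\le\mathbb E\chi(2Z).
$$

The last step is convexity at the midpoint of $2\omega\zeta_t$ and $-2\omega\zeta'$. Taking $\chi(y)=f_t((R_{t-1}+y)/2)$ shows that $f_t(R_t/2)$ is also a supermartingale.

**Step 4: conclusion.** Apply Ville's inequality to both processes. With probability at least $1-4e^{-\lambda^2}$, all $t\le N$ satisfy

$$
\|W_t\|_*\le\lambda\sqrt{32N},\qquad\|R_t\|_*\le2\lambda\sqrt{32N}.
$$

On this event, $\sqrt3\,\|\sum_{s\le t}v_s\|_*\le12\sqrt{3\pi}\,\lambda\sqrt N/r$, and $12\sqrt{3\pi}<37$. $\square$

### A.2 Proof of Theorem 3.4

**Part (a).** Write $\Gamma=\Gamma(\mathcal G)$. Suppose $n$ members of $\mathcal G$ are pairwise more than $\eta$ apart in the supremum norm. A finite set witnesses these distances, and in any representation on that set their vectors $u_g$ are more than $\eta$ apart. Sudakov's inequality gives $c\eta\sqrt{\log n}\le\Gamma$. Hence $\mathcal G$ is totally bounded.

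For a block of length $N$, take a finite $\Gamma/(3N)$-net of $\mathcal G$ and bin its functions' values into intervals of length $\Gamma/(3N)$. This partitions $\mathcal X$ into finitely many measurable cells, on each of which every $g$ oscillates by at most $\Gamma/N$.

Choose one point per cell, and a representation on these points with $\mathbb E\sup_g|\langle u_g,Z\rangle|\le2\Gamma$. Extend $\phi$ to be constant on cells, and set $p(y)=\sup_g|\langle u_g,y\rangle|/(2\Gamma)$. Within the block,

$$
\sup_g\Big|\sum_{s\le t}g(X_s)z_s\Big|\le\Gamma+2\Gamma\,p\Big(\sum_{s\le t}z_s\phi(X_s)\Big).
$$

By Proposition 3.1, the maximum over $t\le N$ has $\psi_2$ norm at most $C\Gamma\sqrt N/r$. Sum over the blocks and divide by $T$.

**Part (b).** For a block of length $N$, put $m=\lceil r\sqrt N\rceil$ and draw a fresh $m\times\infty$ standard Gaussian matrix $G$. For each fixed $v\in\ell_2$, the series $Gv$ converges almost surely; set it to zero where it diverges. Let $\phi(x)$ be the projection of $G\Phi(x)/\sqrt m$ onto the unit ball, and let $p=\|\cdot\|/\sqrt m$.

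The block's covariates $x_1,\dots,x_N$ are fixed, and so is the set

$$
\mathcal K=\Big\{\sum_sa_s\Phi(x_s):|a_s|\le1\Big\}.
$$

On its finite-dimensional span, $G$ acts as a standard Gaussian matrix. Following the usual proof of the $M^*$ bound [Vershynin, 2015], define

$$
\Delta_1=\sup_{v\in\mathcal K}\Big(\|v\|-\sqrt{\pi/2}\,\frac{\|Gv\|_1}{m}\Big),
\qquad
\Delta_2=\sum_s\Big(\frac{\|G\Phi(x_s)\|}{\sqrt m}-1\Big)^+.
$$

Since $\mathbb E\sup_{v\in\mathcal K}\langle Z,v\rangle\le N\sqrt{2/\pi}$, inequality (1) gives $\mathbb E\Delta_1\le2N/\sqrt m$. Moreover, $\Delta_1$ is nonnegative and $N\sqrt{\pi/(2m)}$-Lipschitz in $G$. Each $\|G\Phi(x_s)\|/\sqrt m$ has mean at most one and is $m^{-1/2}$-Lipschitz. Gaussian concentration therefore gives

$$
\|\Delta_1\|_{\psi_2}+\|\Delta_2\|_{\psi_2}\le CN/\sqrt m.
$$

Every partial sum $\sum_{s\le t}z_s\Phi(x_s)$ lies in $\mathcal K$, even though the $z_s$ depend on $G$. Using $\|Gv\|_1\le\sqrt m\|Gv\|$, we obtain

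$$
\Big\|\sum_{s\le t}z_s\Phi(x_s)\Big\|
\le\Delta_1+\sqrt{\pi/2}\Big(\Delta_2+\Big\|\sum_{s\le t}z_s\phi(x_s)\Big\|\Big).
$$

Apply Proposition 3.1 conditionally on $G$. The maximum of the left side over $t\le N$ has $\psi_2$ norm at most $C(N/\sqrt m+\sqrt{mN}/r)$. If $r\sqrt N\ge1$, this is at most $CN^{3/4}r^{-1/2}$. Otherwise the trivial bound $N$ gives the same estimate. Summing over blocks proves the bound on $\xi_T$. The bound on $\mathrm{Err}_T(\mathcal G)$ follows from $|z_t|\le1$ and Cauchy–Schwarz. $\square$

### A.3 Score distributions for the lower bounds

Let $\kappa=\min(\alpha,1-\alpha)$ and $I=[1/4,3/4)$. For $|\theta|\le1$, let $P_\theta$ be the law on $[1/4,3/4]$ for which

$$
\beta_\theta(q):=P_\theta(S\le q)-(1-\alpha)
$$

equals $\frac\kappa2(4q-2-\theta)$ on $I$. This defines a probability law because that expression is increasing and lies in $[-\kappa,\kappa]$. Passing from $P_0$ to $P_\theta$ moves signed mass $\kappa\theta/2$ from $1/4$ to $3/4$.

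Let $y(q)$ be $4q-2$ clipped to $[-1,1]$. For all $q\in[0,1]$,

$$
\beta_\theta(q)=\beta_0(q)-\tfrac{\kappa\theta}{2}\mathbb I\{q\in I\}, \tag{3}
$$

$$
\big|\beta_\theta(q)+\tfrac{\kappa\theta}{2}\big|\le2|y(q)|, \tag{4}
$$

$$
\mathbb E_{P_\theta}[\ell(q,S)-\ell(\tfrac12,S)]
\ge\tfrac\kappa{16}\big(y(q)^2-2\theta y(q)\big)
\ge\tfrac\kappa{16}\big(\mathbb I\{q\notin I\}-2|\theta|\big). \tag{5}
$$

Statements (3) and (4) follow from the definition and the fact that $|y|=1$ outside $I$. The left side of (5) equals $\int_{1/2}^q\beta_\theta$. This gives equality in the first inequality on $[1/4,3/4]$, and the integral increases as $q$ moves away from that interval.

Below, $e_x$ is the unit mass at $x$. For a finitely supported signed measure $\nu$, write $\nu(g)=\sum_x\nu_xg(x)$ and $\|\nu\|_{\mathcal G}=\sup_g|\nu(g)|\le\|\nu\|_1$. An i.i.d. stream is a mixture of deterministic streams, so uniform expectation bounds for the latter apply to it.

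### A.4 Proof of Theorem 3.5

**Step 1: sufficiency.** Corollary 3.2 and the Borel–Cantelli lemma give $\mathrm{Reg}_T^+\to0$ almost surely. For (a), Theorem 3.4(b) likewise gives $\xi_T\to0$. Thus $\limsup_T\mathrm{Err}_T(\mathcal G)\le A_\Phi(M)$ for every $M$.

For (b), take a dense sequence $g_1,g_2,\dots$ in $\mathcal G$. In the block of length $2^j$, use $m=j+1$, $\phi=(g_1,\dots,g_m)/\sqrt m$ and $p=\|\cdot\|/\sqrt m$. By total boundedness, these functions form an $\eta_j$-net with $\eta_j\to0$. Proposition 3.1 gives

$$
\mathrm{Err}_T(\mathcal G)\le\frac1T\sum_{2^j\le T}2^j\eta_j+\xi_T',
\qquad
\|\xi_T'\|_{\psi_2}\le\frac{C\log(2T)}{r\sqrt T}.
$$

Both terms tend to zero almost surely.

**Step 2: reduction to a finite horizon.** Put $\mathcal L_T=\mathrm{Err}_T(\mathcal G)+\mathrm{Reg}_T^+\in[0,2]$. Consider either deterministic streams, or reactive streams in which each covariate takes finitely many values. Suppose a protocol is valid on all streams of the chosen kind. We claim that, for every $\delta>0$, some $\epsilon$-LDP protocol and some horizon $T$ satisfy

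$$
\mathbb E\mathcal L_T\le\delta\quad\text{on all streams of that kind.} \tag{6}
$$

Suppose this fails for some $\delta$. After any stream prefix of length $T_0$, the continuation of the valid protocol is itself a protocol, with the prefix transcript simulated by public coins. For every $N$, it therefore has an $N$-round stream with $\mathbb E\mathcal L_N>\delta$. Appending this stream gives

$$
\mathbb E\mathcal L_{T_0+N}\ge\frac{N\delta-2T_0}{T_0+N}\ge\frac\delta2
$$

for large $N$. Repeating the construction produces one infinite stream with $\limsup_T\mathbb E\mathcal L_T\ge\delta/2$. This contradicts validity, by bounded convergence.

In the next two steps, write $\sigma^2=T^{-1}\sum_t\mathbb Ey(q_t)^2$.

**Step 3: necessity in (a).** Fix $\eta\in(0,1)$ and apply (6) with $\delta=\kappa^3\eta^2/2048$. Let

$$
\Phi_\eta(x)=\frac1T\sum_{t\le T}y(Q_t(x)).
$$

This is a function of the transcript, which we regard as an element of $H=L^2(P^\circ)$. The space $H$ is separable and $\|\Phi_\eta(x)\|_H\le1$. Joint measurability and Fubini's theorem show that $\Phi_\eta$ is measurable. It is thus a feature map after embedding $H$ in $\ell_2$.

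Take a finitely supported $\nu$ with $\|\nu\|_1=1$ and $|\nu(g)|>\eta$ for some $g\in\mathcal G$. Draw the data independently, with $X_t\sim|\nu|$ and $S_t\mid X_t=x\sim P_{\operatorname{sign}\nu_x}$. By (4) and Cauchy–Schwarz,

$$
\delta\ge\Big|\frac1T\sum_t\mathbb E[g(X_t)z_t]\Big|\ge\frac{\kappa\eta}{2}-2\sigma.
$$

Hence $\sigma\ge\kappa\eta/8$. By (5), $\delta\ge\frac\kappa{16}(\sigma^2-2\mathbb E\nu(\Phi_\eta))$. Together with Lemma 2.3, this gives

$$
\frac{\kappa^2\eta^2}{256}\le\mathbb E\nu(\Phi_\eta)\le e^{\epsilon T}\|\nu(\Phi_\eta)\|_H.
$$

Put $M_\eta=256e^{\epsilon T}/(\kappa\eta)^2$. Since $|\nu(g)|\le\|\nu\|_1$, homogeneity now shows that all finitely supported $\nu$ and all $g\in\mathcal G$ satisfy

$$
|\nu(g)|\le\eta\|\nu\|_1+M_\eta\|\nu(\Phi_\eta)\|_H. \tag{7}
$$

Give pairs $(\nu,v)$, with $v\in H$, the norm $\eta\|\nu\|_1+M_\eta\|v\|_H$. By (7) and Hahn–Banach, the functional $(\nu,\nu(\Phi_\eta))\mapsto\nu(g)$ extends to a functional $\Lambda$ of norm at most one on all pairs. We can write $\Lambda(0,v)=\langle u,v\rangle$ with $\|u\|\le M_\eta$. Then

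$$
|g(x)-\langle u,\Phi_\eta(x)\rangle|=|\Lambda(e_x,0)|\le\eta\quad\text{for all }x.
$$

The feature map $\Phi=\bigoplus_{j\ge1}2^{-j}\Phi_{2^{-j}}$ therefore satisfies $A_\Phi(M)\to0$.

**Step 4: necessity in (b).** Suppose $\mathcal G$ is not totally bounded. It then has infinitely many members pairwise more than some $\eta>0$ apart. Fix $\delta$, a protocol and horizon satisfying (6), and $0<\gamma<\eta/2$.

We construct points $x_1,x_2,\dots$ inductively. By the pigeonhole principle, two separated members $g,g'$ agree within $2\gamma$ at $x_1,\dots,x_{i-1}$. After ordering them suitably, we can choose $x_i$ so that $\tilde g_i=(g-g')/2$ satisfies

$$
\tilde g_i(x_i)>\eta/2,\qquad|\tilde g_i(x_j)|\le\gamma\quad(j<i).
$$

Note that $|\tilde g_i|\le1$ and $|T^{-1}\sum_t\tilde g_i(X_t)z_t|\le\mathrm{Err}_T(\mathcal G)$.

Partition $[-1,1]$ into $n$ intervals of length at most $\gamma$. Let $j_t(i)$ be the least $j$ for which $y(Q_t(x_j))$ and $y(Q_t(x_i))$ lie in the same interval. Let $E_i$ be the event that $j_t(i)=i$ for some $t\le T$. Every transcript belongs to at most $nT$ of these events, so $\sum_iP^\circ(E_i)\le nT$. By Lemma 2.3, some $i$ has $\mathbb P(E_i)\le\gamma$ under every stream.

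For this $i$, let the stream draw a fair sign $\theta_t$ in each round. It sets $X_t=x_i$ if $\theta_t=1$ and $X_t=x_{j_t(i)}$ otherwise, and draws $S_t\sim P_{\theta_t}$. Then

$$
2\mathbb E[\theta_ty(q_t)]\le\gamma,
\qquad
\mathbb E[\theta_t\tilde g_i(X_t)]\ge\tfrac12(1-\gamma)(\eta/2-\gamma).
$$

By (5), the first inequality gives $\sigma^2\le\gamma+16\delta/\kappa$. By (4), the second gives

$$
\delta\ge\tfrac\kappa4(1-\gamma)(\eta/2-\gamma)-2\sqrt{\gamma+16\delta/\kappa}.
$$

Letting $\gamma\to0$ yields $\delta+8\sqrt{\delta/\kappa}\ge\kappa\eta/8$, which is false for small $\delta$. $\square$

### A.5 Proof of Theorem 3.6

In both parts, let $o_x$ be the fraction of rounds with $Q_t(x)\notin I$. Definition 2.1 implies that, for any inputs $a,a'$ and any input law $\mu$,

$$
|k(E\mid a)-k(E\mid a')|\le b\int k(E\mid\cdot)\,d\mu. \tag{8}
$$

**Part (a), Step 1: coverage gives an estimator.** Fix a set $F$ of size $d\ge1$, a point $x_0\notin F$, and constants $\rho\in(0,1/d)$ and $R,\lambda>0$. For $\nu\in[-R,R]^F$, put

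$$
\theta_x=\frac{2\nu_x}{\kappa\rho\sqrt T},
$$

which lies in $[-1,1]$ for large $T$. Let $\mu_\nu$ give probability $\rho$ to each $x\in F$, with score law $P_{\theta_x}$, and give the remaining probability to the datum $(x_0,1/2)$. Use the i.i.d. stream with law $\mu_\nu$.

The threshold $1/2$ has zero loss at $x_0$, so (5) gives

$$
\mathbb E_\nu\mathrm{Reg}_T\ge\frac{\kappa\rho}{16}\sum_{x\in F}(\mathbb E_\nu o_x-2|\theta_x|).
$$

Thus $\mathbb E_\nu o_x\to0$ uniformly in $\nu$. By (3), subtracting conditional means gives

$$
\frac1{\sqrt T}\sum_tz_te_{X_t}=\hat\nu-\nu+\sum_{x\in F}\nu_xo_xe_x+V.
$$

Here $\hat\nu$ is the sum of the conditional means computed under $\mu_0$, so it depends only on the transcript. The vector $V$ is a martingale sum. Its variance is at most $\rho$ at each $x\in F$. At $x_0$ it is at most $\rho d$, because $Q_t$ determines coverage there. Consequently, uniformly in $\nu$,

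$$
\sqrt T\,\mathbb E_\nu\mathrm{Err}_T(\mathcal G)\ge\mathbb E_\nu\|\hat\nu-\nu\|_{\mathcal G}-2d\sqrt\rho-o(1). \tag{9}
$$

**Step 2: the posterior.** Passing from $\mu_0$ to $\mu_\nu$ moves mass $\nu_x/\sqrt T$ from $(x,1/4)$ to $(x,3/4)$. Let $H_t(x)$ be the density of $k_t(\cdot\mid x,3/4)-k_t(\cdot\mid x,1/4)$ with respect to the message law under $\mu_0$, evaluated at $B_t$. By (8), $|H_t(x)|\le b$.

The transcript likelihood ratio is $\prod_t(1+\langle H_t,\nu\rangle/\sqrt T)$. By Taylor's theorem, its logarithm equals

$$
\langle\xi,\nu\rangle-\tfrac12\nu^\top J\nu+o(1),
\qquad
\xi=\frac1{\sqrt T}\sum_tH_t,\quad J=\frac1T\sum_tH_tH_t^\top,
$$

uniformly over transcripts and $\nu\in[-R,R]^F$.

Give $\nu$ the prior $N(0,\lambda^{-1}\mathrm{Id})$ conditioned on this cube, and put $K=J+\lambda\,\mathrm{Id}$. On the cube, the posterior density is at least $1-o(1)$ times the density of $N(K^{-1}\xi,K^{-1})$.

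Under $\mu_0$, each $H_t(x)$ has conditional mean zero. Under $\mu_\nu$, its conditional mean is therefore at most $b^2\|\nu\|_1/\sqrt T$ in absolute value, and its conditional variance is at most $b^2$. Hence $\mathbb E_\nu\|\xi\|_1\le d(b+b^2\|\nu\|_1)$. The prior mean of $\|\nu\|_1$ is at most $d/\sqrt\lambda$, and $K\succeq\lambda\,\mathrm{Id}$. By Markov's inequality,

$$
\mathbb P(\|K^{-1}\xi\|_\infty>R/2)\le C_1/R,
$$

where $C_1$ depends only on $d,b,\lambda$.

**Step 3: the Bayes risk.** Fix a transcript with $\|K^{-1}\xi\|_\infty\le R/2$, and let $\zeta=K^{-1/2}Z$. If $\|\zeta\|_\infty\le R/2$, then $K^{-1}\xi+\zeta$ lies in the cube. For every $a$, we have $\|a-\zeta\|_{\mathcal G}+\|a+\zeta\|_{\mathcal G}\ge2\|\zeta\|_{\mathcal G}$. By symmetry, the posterior mean of $\|\hat\nu-\nu\|_{\mathcal G}$ is at least $1-o(1)$ times

$$
\mathbb E\big[\|\zeta\|_{\mathcal G}\mathbb I\{\|\zeta\|_\infty\le R/2\}\big]
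\ge\mathbb E\|\zeta\|_{\mathcal G}-\frac2R\mathbb E\|\zeta\|_1^2
\ge\mathbb E\|\zeta\|_{\mathcal G}-\frac{2d^2}{\lambda R}.
$$

The diagonal entries of $K$ are at most $b^2+\lambda$. Therefore

$$
\phi(x)=\frac{K^{1/2}e_x}{\sqrt{b^2+\lambda}},\qquad u_g=\sqrt{b^2+\lambda}\,K^{-1/2}g|_F
$$

is a representation on $F$, which gives $\mathbb E\|\zeta\|_{\mathcal G}\ge\Gamma_F/\sqrt{b^2+\lambda}$.

Average (9) over the prior. Let $T\to\infty$, then $R\to\infty$, and finally $\lambda,\rho\to0$. This proves

$$
\liminf_T\sqrt T\,\sup\mathbb E\,\mathrm{Err}_T(\mathcal G)\ge\Gamma_F/b.
$$

If $\mathcal X$ is infinite, take the supremum over $F$. If it is finite, split it into two nonempty sets $F_1,F_2$. Direct sums of representations give $\Gamma(\mathcal G)\le\Gamma_{F_1}+\Gamma_{F_2}$, so one of the two sets gives the claimed bound.

**Part (b).** Put $d=\lceil b\sqrt T\rceil$ and draw $\theta$ uniformly from $\{\pm1/16\}^d$. Given $\theta$, use the i.i.d. stream with $X_t$ uniform on $\{1,\dots,d\}$ and score law $P_{\theta_x}$ at $x$. By (5) and the regret assumption,

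$$
\frac1d\sum_x\mathbb Eo_x\le\frac14.
$$

The error is the Euclidean norm of $T^{-1}\sum_tz_te_{X_t}$. The martingale part of this vector has expected norm at most $T^{-1/2}$. By (3), the remaining part $\bar V$ has coordinates

$$
\bar V_x=\frac1d\Big(a_x-\frac{\kappa\theta_x}{2}(1-o_x)\Big),
\qquad a_x=\frac1T\sum_t\beta_0(Q_t(x)).
$$

Flipping $\theta_x$ moves mass $\kappa/(16d)$ between two data points. By (8), each conditional message law changes in $\chi^2$ divergence, and hence in Kullback–Leibler divergence, by at most $(b\kappa/(16d))^2$. The chain rule bounds the divergence of the transcripts by $1/1024$. By Pinsker's inequality, their total variation distance is less than $1/4$.

Since $a_x$ is a function of the transcript, $\mathbb P(a_x\theta_x\le0)\ge3/8$. On this event, $|\bar V_x|\ge\kappa(1-o_x)/(32d)$. Therefore

$$
\mathbb E\|\bar V\|\ge\frac{\mathbb E\|\bar V\|_1}{\sqrt d}
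\ge\frac{\kappa}{32\sqrt d}\Big(\frac38-\frac14\Big)
=\frac{\kappa}{256\sqrt d}.
$$

Subtracting the martingale bound completes the proof. $\square$
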